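# Minimax Rates and Tuning-Free Acceleration for General Growth Conditions under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate of stochastic convex optimization under interpolation for every growth condition that bounds the second moment of the stochastic gradients by a monotone, at most linear function of the squared gradient norm and the optimality gap. Up to universal constants, the rate is the solution of one scalar equation. A single algorithm, whose only parameter is a bound on the distance to a minimizer, attains all of these rates at once up to a polylogarithmic factor. For smooth convex losses we obtain a sharp threshold: a bound in terms of the gradient norm permits a rate faster than the $1/N$ of SGD if and only if it is $o(\|\nabla f\|)$. Every exponent between $1/N$ and $1/N^2$ occurs. The algorithm converges as $1/N^2$ under strong growth without knowing the growth or smoothness constants, and it accelerates the stochastic proximal-point method for every step-size.

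## 1 Introduction

Over-parameterized models can often minimize the loss on all training examples simultaneously. This property, called *interpolation*, makes the noise in stochastic gradients vanish at a solution. Stochastic gradient descent (SGD) then behaves much like deterministic gradient descent (Ma et al., 2018), and one may hope to accelerate it.

Whether this is possible depends on how quickly the noise vanishes, which is described by a *growth condition*. Two such conditions dominate the literature. Weak growth bounds the second moment of the stochastic gradients by a multiple of the optimality gap. It holds for all smooth, convex, interpolating losses, but it allows no improvement on the $1/N$ rate of SGD after $N$ samples (Woodworth and Srebro, 2021). Strong growth (Polyak, 1987) bounds the second moment by $\rho\|\nabla f\|^2$. For an $L$-smooth objective and initial distance $R$, stochastic accelerated gradient descent (AGD) then has error $O(\rho^2LR^2/N^2)$ (Vaswani et al., 2019). However, $\rho$ is often very large or infinite, and the method must be tuned to it.

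Mishkin et al. (2024) sought a general acceleration scheme with a better dependence on $\rho$. As their revised preprint explains, their scheme needs exact gradients in one of its updates. They leave open the true dependence on $\rho$, as well as acceleration under relaxed growth conditions, with a line-search in place of known constants, and for the stochastic proximal-point method. Behind these lies a more basic question. *Which growth conditions permit acceleration, by how much, and must the algorithm know which one holds?*

We answer this question for convex objectives. Suppose that $\mathbb E\|\nabla f(w,z)\|^2\le\psi(\|\nabla f(w)\|^2,f(w)-f^*)$, where $\psi$ is monotone and at most linear. For convex, $L_{\max}$-smooth losses, and apart from boundary cases, the minimax error $\epsilon$ solves

$$\epsilon=R\sqrt{\frac{\psi(L_{\max}\epsilon/N,\ \epsilon)}{N}}.$$

This is the classical $\sigma R/\sqrt N$ rate, with the noise measured only where the squared gradient norm is as small as $L_{\max}\epsilon/N$. Theorem 7 gives the complete formula, which also covers weaker smoothness assumptions.

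The upper bound comes from a new method that applies momentum at all dyadic time scales. It uses one stochastic gradient per iteration and has no step-size or line-search. Knowing only $R$, it is within a factor $O(\log^4 N)$ of optimal for every $\psi$ and all smoothness constants. Proofs appear in the appendices.

### 1.1 Additional Related Work

Optimal rates are known for bounded variance (Lan, 2012) and for variance that is affine in the optimality gap (Woodworth and Srebro, 2021; Ilandarideva et al., 2023). Gupta et al. (2024) and Hermant et al. (2024) refine the analysis of stochastic AGD under strong growth, and Yu and Lin (2026) treat affine variance bounds. Tyurin et al. (2026, Table 64) report a bound under strong growth and mean-square smoothness with two gradients per sample. Novoselov et al. (2026) prove minimax bounds for federated methods under weak growth, using in part randomly masked losses that also satisfy strong growth. Each of these works fixes a particular affine $\psi$. Acceleration through the statistical condition number (Jain et al., 2018; Liu and Belkin, 2020; Chen et al., 2026) uses the structure of linear models and is not comparable to our results.

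Adaptive accelerated methods are given by Cutkosky (2019), Kavis et al. (2019), Rodomanov et al. (2024), Kreisler et al. (2024), and Ji and Lan (2026). To our knowledge, none of them has been shown to reach error $O(1/N^2)$ from $N$ samples under strong growth with unknown $\rho$.

Our proofs borrow several ideas. We couple an online learner to averaged iterates as in Cutkosky (2019), and the pull toward an earlier average resembles Katyusha momentum (Allen-Zhu, 2017). Cutkosky et al. (2023) use shifting regret to control block averages of gradients. Our learner combines scale-free updates (Orabona and Pál, 2018), dyadic intervals (Daniely et al., 2015), and the lifting of dynamic to static regret (Jacobsen and Orabona, 2024). Davis and Drusvyatskiy (2019) analyze stochastic methods through the Moreau envelope. The lower bound builds on the function of Nemirovski and Yudin (1983), local smoothing (Guzmán and Nemirovski, 2015), random rotations (Woodworth and Srebro, 2016), and direct sums (Lan and Zhou, 2018).

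## 2 Assumptions

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $w^*$ and optimal value $f^*$. We are given $w_0$ and $R>0$ such that $\|w_0-w^*\|\le R$. The oracle returns $\nabla f(w,z)$ for a fresh i.i.d. sample $z$, and $\mathbb E_z[\nabla f(w,z)]=\nabla f(w)$. Interpolation means that $\nabla f(w^*,z)=0$ almost surely. We write

$$M(w)=\mathbb E_z\|\nabla f(w,z)\|^2,\qquad \mathcal B=\{w:\|w-w^*\|\le 3R\}.$$

Norms are Euclidean, and $C$ denotes a universal constant that may change between uses.

**Definition 1.** A *growth function* is a map $\psi:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument and satisfies $\psi(\lambda a,\lambda\delta)\le\lambda\psi(a,\delta)$ for all $\lambda\ge1$. A problem has *$\psi$-growth* if

$$M(w)\le\psi\big(\|\nabla f(w)\|^2,\ f(w)-f^*\big)\qquad\text{for all }w\in\mathcal B.$$

Examples are strong growth ($\rho a$), weak growth ($A\delta$), bounded variance ($a+\sigma^2$), the condition $\rho a+A\delta+\sigma^2$ of Khaled and Richtárik (2023), and the powers $a^\theta$ for $\theta\in[0,1]$. A pointwise infimum of growth functions is a growth function. Hence every problem with $M$ bounded on $\mathcal B$ has a smallest one.

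We consider three kinds of smoothness, with constants in $(0,\infty]$. An infinite constant means that the assumption is not made.

- **(S1)** $\nabla f$ is $L$-Lipschitz.
- **(S2)** $\mathbb E_z\|\nabla f(w,z)-\nabla f(u,z)\|^2\le\bar L^2\|w-u\|^2$ for all $w,u$.
- **(S3)** The oracle returns gradients of convex, $L_{\max}$-smooth losses $f(\cdot,z)$ with mean $f$.

The constants enter our bounds through

$$\Lambda(\rho)=\min\{\rho L,\ \sqrt\rho\,\bar L,\ L_{\max}\}.$$

The analysis merges smoothness and growth into one inequality. For $t>0$, let $f_t(w)=\min_p\{f(p)+\|w-p\|^2/(2t)\}$ be the Moreau envelope. The minimizer $p=\operatorname{prox}_{tf}(w)$ satisfies $w-p=t\nabla f(p)$.

**Definition 2.** *Envelope growth* holds with $t>0$ and $B,A,\sigma\ge0$ if

$$M(w)\le B\big(f(w)-f_t(w)\big)+A\big(f(w)-f^*\big)+\sigma^2\qquad\text{for all }w\in\mathcal B.$$

The difference $f-f_t$ behaves like $\frac t2\|\nabla f\|^2$ for small $t$ and tends to $f-f^*$ for large $t$. Smoothness determines which value of $t$ is relevant.

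**Lemma 3.** Suppose $M\le\rho\|\nabla f\|^2+A(f-f^*)+\sigma^2$ on $\mathcal B$, where $\rho\ge1$ and $\Lambda=\Lambda(\rho)<\infty$. Then, with $t=\rho/\Lambda$,

$$M\le 8\Lambda(f-f_t)+2A(f-f^*)+2\sigma^2\qquad\text{on }\mathcal B.$$

## 3 Convergence of Multi-Scale Stochastic AGD

For each scale $j\ge0$, split the iterations into blocks $I_{j,b}=\{b2^j+1,\dots,(b+1)2^j\}$, where $b\ge0$. For $k\in I_{j,b}$, let $c_{j,k}=2^jb(b-1)/4$, and let $\bar y_{j,k}$ be the mean of the query points in the preceding block $I_{j,b-1}$. This mean is not needed when $b=0$. The scales carry weights $\pi_j\ge0$ that sum to one. The *default weights* are

$$\pi_j=\frac1{(j+1)(j+2)}.$$

Starting from $s_0=0$ and $G_0=Q_0=0$, and with the convention $0/0=0$, *multi-scale stochastic AGD* performs the following updates for $k\ge1$:

$$
\begin{aligned}
m_k&=\sum_j\pi_j\sum_{i<k\text{ in the scale-}j\text{ block of }k}x_i,\\
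v_k&=w_0-\frac{R\,s_{k-1}}{\sqrt{\|s_{k-1}\|^2+G_{k-1}}}-\frac{R\,m_k}{\sqrt{Q_{k-1}+G_{k-1}}},\\
y_k&=\frac{k\,v_k+\sum_j\pi_jc_{j,k}\,\bar y_{j,k}}{k+\sum_j\pi_jc_{j,k}},\qquad x_k=k\,\nabla f(y_k,z_k),\\
s_k&=s_{k-1}+x_k,\qquad G_k=G_{k-1}+\|x_k\|^2,\qquad Q_k=Q_{k-1}+2\langle m_k,x_k\rangle+\|x_k\|^2 .
\end{aligned}\tag{1}
$$

The output after $N$ steps is $w_N=\sum_{k\le N}ky_k/\sum_{k\le N}k$, and $N$ need not be known in advance. All scales with $2^j\ge k$ are in the same state at step $k$, so the method stores $O(\log k)$ vectors.

The analysis has two ingredients. The first is a deterministic inequality about arbitrary sequences of points.

**Proposition 4.** For any $y_1,\dots,y_N$ and any scale $j$, define

$$X_j=\sum_{k\le N}\big\langle\nabla f(y_k),\ k(y_k-w^*)+c_{j,k}(y_k-\bar y_{j,k})\big\rangle,\qquad S_{j,b}=\sum_{k\in I_{j,b},\,k\le N}k\nabla f(y_k).$$

Then $\sum_{k\le N}k(f(y_k)-f^*)\le2X_j$, and for every $t>0$,

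$$\sum_{k\le N}k^2\big(f(y_k)-f_t(y_k)\big)\le12\cdot2^jX_j+\frac{t}{2^{j+1}}\sum_b\|S_{j,b}\|^2 .$$

The query point in (1) is chosen so that

$$\sum_j\pi_jX_j=\sum_{k\le N}k\langle\nabla f(y_k),v_k-w^*\rangle ,\tag{2}$$

which is the regret of the sequence $v_k$. The second ingredient bounds this regret. Its negative term will control the block sums $S_{j,b}$ at all scales.

**Lemma 5.** On every run of (1), all $v_k$ and $y_k$ lie in $\mathcal B$, and

$$\sum_{k\le N}\langle x_k,v_k-w^*\rangle\le12R\sqrt{G_N}-R\sqrt{Q_N}.$$

These two results bound $f-f_t$ at the query points in terms of the noise. Envelope growth bounds the noise in terms of $f-f_t$. Combining the two directions at a scale with $\pi_j2^j\gg Bt$ gives the next theorem, which does not require interpolation.

**Theorem 6.** Suppose envelope growth holds, and let $\beta=\max\{1,Bt\}$. With the default weights, for every $N\ge1$,

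$$\mathbb E[f(w_N)]-f^*\le C\left(\frac{B\beta\log^4(2\beta)\,R^2}{N^2}+\frac{AR^2}{N}+\frac{\sigma R}{\sqrt N}\right).$$

The logarithm can be dropped if $\pi$ is instead the point mass on the least $j$ with $2^j\ge2^{12}\beta$.

We now state the main result. Let $\mathcal P$ be the class of interpolating problems, of any finite dimension, with $\psi$-growth and constants $L,\bar L,L_{\max},R$. Let $\mathcal E_N$ be the minimax expected optimality gap over $\mathcal P$ for randomized algorithms that make $N$ oracle calls and know the class. Define

$$T(\epsilon)=\min\left\{N,\ \Big(\frac{LR^2}{\epsilon}\Big)^{1/2},\ \Big(\frac{\bar LR^2}{\epsilon\sqrt N}\Big)^{2/3},\ \frac{L_{\max}R^2}{\epsilon N}\right\}.$$

Call an accuracy $\epsilon>0$ *hard* if

$$T(\epsilon)\ge1\qquad\text{and}\qquad\psi\Big(\frac{T(\epsilon)\,\epsilon^2}{R^2},\ \epsilon\Big)\ge\frac{N\epsilon^2}{R^2}.\tag{3}$$

Let $\epsilon_N$ be the supremum of the hard accuracies, or zero if there are none.

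**Theorem 7.** For every growth function $\psi$, all $L,\bar L,L_{\max}\in(0,\infty]$, all $R>0$ and all $N\ge1$,

$$10^{-5}\,\epsilon_N\le\mathcal E_N\le C\epsilon_N .$$

Method (1) with the default weights has expected gap at most $C\log^4(2N)\,\epsilon_N$ on every problem in $\mathcal P$. The lower bound holds on finite sums, even for algorithms that observe loss values and choose which loss to query.

In particular, neither variance reduction nor a line-search can improve on $\epsilon_N$ in the worst case. Since the default method does not depend on $\psi$, its guarantee holds for the smallest growth function of the problem at hand.

### 3.1 Specializations

Under (S3), interpolation alone gives $M(w)\le2L_{\max}(f(w)-f^*)\le6L_{\max}R\|\nabla f(w)\|$ on $\mathcal B$. Strong growth asks for the square of the gradient norm. The threshold for acceleration turns out to be at the first power.

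**Corollary 8.** Fix $L,\bar L,R$ and a finite $L_{\max}$, and let $\psi(a,\delta)=\varphi(a)$ be a growth function. Then $\mathcal E_N=o(1/N)$ if and only if $\varphi(a)=o(\sqrt a)$ as $a\to0$.

Under strong growth, the cost of not knowing the constants is independent of $N$.

**Corollary 9.** Let $\psi(a,\delta)=\rho a$ with $1\le\rho\le N$. Then $\epsilon_N=\rho\Lambda(\rho)R^2/N^2$, and the default method satisfies

$$\mathbb E[f(w_N)]-f^*\le C\log^4(2\rho)\,\frac{\min\{\rho^2L,\ \rho^{3/2}\bar L,\ \rho L_{\max}\}\,R^2}{N^2}.$$

Theorem 6 also applies to stochastic proximal-point updates (Asi and Duchi, 2019). The result is a stochastic counterpart of the rate of Güler (1992), with the error measured by the Moreau envelope.

**Corollary 10.** Let $f$ be the mean of convex, differentiable losses $f(\cdot,z)$, and suppose $M\le\rho\|\nabla f\|^2$ on $\mathbb R^d$ with $\rho\ge1$. Fix any $\eta>0$ and run the default method with $\nabla f(y_k,z_k)$ replaced by $(y_k-\operatorname{prox}_{\eta f(\cdot,z_k)}(y_k))/\eta$. Then, without any smoothness assumption,

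$$\mathbb E[f_{2\rho\eta}(w_N)]-f^*\le\frac{C\rho\log^4(2\rho)\,R^2}{\eta N^2}.$$

## 4 Comparison to Existing Rates

Table 1 evaluates Theorem 7 for several growth functions.

| $\psi(a,\delta)$ | Smooth objective (S1) | Smooth convex losses (S1, S3) |
|---|---|---|
| $a+\sigma^2$ | $L/N^2+\sigma/\sqrt N$ | $\min\{L/N^2+\sigma/\sqrt N,\ L_{\max}/N\}$ |
| $A\delta$ | $A/N$ | $\min\{A,L_{\max}\}/N$ |
| $\rho a$ | $\rho^2L/N^2$ | $\min\{\rho^2L,\ \rho L_{\max}\}/N^2$ |
| $\min\{\rho a,A\delta\}$ | $\min\{\rho^2L/N^2,\ A/N\}$ | minimum of the two entries above |
| $a^\theta$, $0\le\theta\le1$ | $N^{-2/(4-3\theta)}$ | $N^{-\max\{1,\ (1+\theta)/(2-\theta)\}}$ |

*Table 1: Minimax error under interpolation, up to universal constants, for $R=1$, $L\le L_{\max}$ and $1\le\rho\le N$. Every entry is capped at $L$. The last row takes $L=1$ and, in the right column, $L_{\max}=1$.*

The first two rows agree with the rates of Lan (2012) and Woodworth and Srebro (2021). The third row settles the question of Mishkin et al. (2024) for convex objectives. The bound of Vaswani et al. (2019) is tight when only $f$ is smooth, so the hoped-for complexity $\sqrt{\rho L/\epsilon}$ is impossible in general. With smooth convex losses, $\sqrt{\rho L_{\max}/\epsilon}$ is attainable. The fourth row shows that the weak growth constant cannot take the place of $L_{\max}$ in this bound.

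The last row describes the range between the classical conditions. There, smoothness of the losses changes the order of convergence. At $\theta=2/3$, for example, the rate is $1/N$ for a smooth objective and $N^{-5/4}$ for smooth convex losses. Such exponents arise in simple problems.

**Example 11 (Rare groups).** Let $w=(w^{(1)},\dots,w^{(n)})$ and sample the loss $f^{(i)}(w^{(i)})$ with probability $p_i>0$, where $f^{(i)}$ is convex and $\sqrt{p_i}$-smooth. The strong growth constant can be as large as $1/\min_ip_i$. However, $\psi$-growth holds with $\psi=(9R^2)^{1/3}a^{2/3}$. The default method therefore has error $O(R^2N^{-5/4}\log^4(2N))$, uniformly in $n$ and $p$.

**Example 12 (Stochastic rounding).** Let $f$ be $L$-smooth, and let the oracle round each coordinate of $\nabla f(w)$, without bias, to an adjacent multiple of $q$. Treating the rounding as noise of bounded variance gives the rate $N^{-1/2}$. But $\psi$-growth holds with $\psi=a+q\sqrt{da}$, so the default method has error

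$$O\Big(\Big[\frac{LR^2}{N^2}+\frac{(q^4d^2LR^6)^{1/5}}{N^{4/5}}\Big]\log^4(2N)\Big).$$

## 5 Conclusion

We have characterized the minimax rate of convex optimization under interpolation for all monotone, at most linear growth conditions. Strong growth is not necessary for beating SGD, and the growth condition need not be known: one method is nearly optimal for all of them.

Several questions remain. The method needs the radius $R$, and our universal constants are large. We do not know whether the logarithmic cost of adaptation is necessary. The lower bound uses high dimension, so faster rates may be possible for small $d$. Finally, we have not treated strongly convex objectives, where a method would also have to adapt to the curvature.

## Appendix A. Assumptions: Proofs

Write $D(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle\ge0$. Under (S3), applying Theorem 2.1.5 of Nesterov (2004) to each loss and averaging gives

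$$\mathbb E_z\|\nabla f(u,z)-\nabla f(w,z)\|^2\le2L_{\max}D(u,w).\tag{4}$$

**Proof of Lemma 3.** Suppose first that $\Lambda=\rho L$, so that $t=1/L$. Using the point $w-\nabla f(w)/(2L)$ in the definition of $f_t$ gives $f(w)-f_t(w)\ge\|\nabla f(w)\|^2/(4L)$, and the claim follows.

Otherwise let $w\in\mathcal B$ and $p=\operatorname{prox}_{tf}(w)$. The proximal map is nonexpansive and fixes $w^*$, so $p\in\mathcal B$. Also $f(p)\le f(w)$, and

$$f(w)-f_t(w)=D(w,p)+\tfrac t2\|\nabla f(p)\|^2.$$

The hypothesis at $p$ gives

$$M(w)\le2\rho\|\nabla f(p)\|^2+2\,\mathbb E_z\|\nabla f(w,z)-\nabla f(p,z)\|^2+2A(f(w)-f^*)+2\sigma^2.$$

Since $\rho=\Lambda t$, the first term is at most $4\Lambda(f(w)-f_t(w))$. The second term obeys the same bound. If $\Lambda=L_{\max}$, this follows from (4). If $\Lambda=\sqrt\rho\bar L$, the second term is at most $2\bar L^2t^2\|\nabla f(p)\|^2=2\rho\|\nabla f(p)\|^2$. ∎

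## Appendix B. Convergence of Multi-Scale Stochastic AGD: Proofs

**Proof of Proposition 4.** Drop the index $j$, and put $n=2^j$ and $c_b=nb(b-1)/4$. Extend the sequence by $y_k=w^*$ for $k>N$. Since $\nabla f(w^*)=0$, all sums in the statement may then be taken over all $k\ge1$. Let

$$\delta_k=f(y_k)-f^*,\qquad \Delta_b=\sum_{k\in I_b}\delta_k,\qquad D_b=\frac1n\sum_{i\in I_b}\sum_{k\in I_{b+1}}D(y_i,y_k).$$

Only finitely many of these are nonzero. We have $\langle\nabla f(y_k),y_k-w^*\rangle\ge\delta_k$ and $\langle\nabla f(y_k),y_k-y_i\rangle=\delta_k-\delta_i+D(y_i,y_k)$. Therefore

$$X\ge\sum_kk\delta_k+\sum_{b\ge1}c_b(\Delta_b-\Delta_{b-1}+D_{b-1})=\sum_kk\delta_k-\sum_{b\ge0}(c_{b+1}-c_b)\Delta_b+\sum_{b\ge1}c_{b+1}D_b .$$

Since $c_{b+1}-c_b=nb/2\le k/2$ for $k\in I_b$,

$$X\ge\frac12\sum_kk\delta_k+\sum_{b\ge1}c_{b+1}D_b.\tag{5}$$

This proves the first claim.

Fix $b\ge1$ and let $\omega=\sum_{k\in I_{b+1}}k\ge(b+1)n^2$. The affine function

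$$\ell(w)=\sum_{k\in I_{b+1}}\frac k\omega\big(f(y_k)+\langle\nabla f(y_k),w-y_k\rangle\big)$$

lies below $f$ and has slope $S_{b+1}/\omega$. Hence $f_t\ge\ell-\frac t2\|S_{b+1}/\omega\|^2$. Using $k\le(b+2)n$, we get for each $i\in I_b$

$$f(y_i)-f_t(y_i)\le\frac{b+2}{(b+1)n}\sum_{k\in I_{b+1}}D(y_i,y_k)+\frac{t\,\|S_{b+1}\|^2}{2(b+1)^2n^4}.$$

Multiply by $i^2\le(b+1)^2n^2$ and sum over the $n$ indices in $I_b$. Because $(b+1)(b+2)n^2\le12nc_{b+1}$,

$$\sum_{i\in I_b}i^2\big(f(y_i)-f_t(y_i)\big)\le12nc_{b+1}D_b+\frac t{2n}\|S_{b+1}\|^2 .$$

For $i\in I_0$, use $i^2(f(y_i)-f_t(y_i))\le n\,i\,\delta_i$ instead. Summing over the blocks and applying (5) proves the second claim. ∎

**Proof of Lemma 5.** Consider any vectors $\xi_1,\dots,\xi_N$ in a Hilbert space with $\|\xi_k\|=\|x_k\|$. Put $Z_k=\sum_{i\le k}\xi_i$, $P_k=(\|Z_k\|^2+G_k)^{1/2}$ and $\theta_k=-Z_{k-1}/P_{k-1}$, so that $\|\theta_k\|\le1$. We claim that

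$$\sum_{k\le N}\langle\xi_k,\theta_k\rangle\le6\sqrt{G_N}-\|Z_N\|.\tag{6}$$

Let $e_k=\max\{0,\ P_k-P_{k-1}+\langle\xi_k,\theta_k\rangle\}$. Since $P_k$ is the norm of $(Z_k,\|\xi_1\|,\dots,\|\xi_k\|)$, the triangle inequality gives $e_k\le(1+\sqrt2)\|\xi_k\|$. Next,

$$P_k^2=P_{k-1}^2+2\langle Z_{k-1},\xi_k\rangle+2\|\xi_k\|^2.$$

If $P_{k-1}>0$, concavity of the square root gives $e_k\le\|\xi_k\|^2/P_{k-1}$. Thus $e_k^2G_{k-1}\le\|\xi_k\|^4$ in all cases. The two bounds together give $e_k^2G_k\le9\|\xi_k\|^4$, and so $e_k\le6(\sqrt{G_k}-\sqrt{G_{k-1}})$. Summing over $k$ proves (6).

Let $\mathcal H$ be the space of square-summable arrays of vectors in $\mathbb R^d$ indexed by $(j,b)$. Define $J_k:\mathbb R^d\to\mathcal H$ by $(J_kx)_{j,b}=\sqrt{\pi_j}\,x$ if $k\in I_{j,b}$, and zero otherwise. Each $J_k$ is an isometry. For $\xi_k=J_kx_k$ we have $J_k^*Z_{k-1}=m_k$, and hence $\|Z_k\|^2=Q_k$.

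Let $\theta_k$ be the sequence for this choice, and let $\theta'_k$ be the sequence for $\xi_k=x_k$. Then $v_k=w_0+R\theta'_k+RJ_k^*\theta_k$, so $\|v_k-w^*\|\le3R$. Each $y_k$ is a convex combination of $v_1,\dots,v_k$, so it also lies in $\mathcal B$. Applying (6) twice gives

$$\sum_{k\le N}\langle x_k,v_k-w^*\rangle\le R\|s_N\|+R\big(6\sqrt{G_N}-\|s_N\|\big)+R\big(6\sqrt{G_N}-\sqrt{Q_N}\big).\qquad∎$$

We also need the following case of an inequality of Lenglart (1977).

**Lemma 13.** Let $Y_k\ge0$ be adapted, and let $V_k$ be predictable and nondecreasing, with $Y_0=V_0=0$. If both are integrable and $Y_k-V_k$ is a supermartingale, then $\mathbb E\sqrt{Y_N}\le3\,\mathbb E\sqrt{V_N}$.

*Proof.* For $\lambda>0$, predictability makes $\nu=\max\{k\le N:V_k\le\lambda^2\}$ a stopping time. Thus $\mathbb E Y_\nu\le\mathbb E\min\{V_N,\lambda^2\}$. By Markov's inequality,

$$\Pr(Y_N>\lambda^2)\le\Pr(V_N>\lambda^2)+\lambda^{-2}\,\mathbb E\min\{V_N,\lambda^2\}.$$

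Integrating over $\lambda\in(0,\infty)$ proves the claim. ∎

**Proof of Theorem 6.** Let $V_k=\sum_{i\le k}i^2M(y_i)$ and $W=\mathbb E\sqrt{V_N}$. The process $V_k$ is predictable. It is bounded because $y_i\in\mathcal B$, so $W<\infty$. Lemma 13 gives $\mathbb E\sqrt{G_N}\le3W$.

Let $X=\sum_j\pi_jX_j$, and note that each $X_j\ge0$ by Proposition 4. The points $v_k$ and $y_k$ are fixed before $z_k$ is drawn. Hence (2) and Lemma 5 give

$$\mathbb EX+R\,\mathbb E\sqrt{Q_N}\le36RW.\tag{7}$$

Put $Z_k=\sum_{i\le k}J_ix_i$ and $\bar Z_k=\sum_{i\le k}iJ_i\nabla f(y_i)$. The difference $Z_k-\bar Z_k$ is a martingale whose $k$th increment has conditional second moment at most $k^2M(y_k)$. Lemma 13 gives $\mathbb E\|Z_N-\bar Z_N\|\le3W$. Together with (7), this yields

$$\mathbb E\|\bar Z_N\|\le39W,\qquad\text{where}\quad\|\bar Z_N\|^2=\sum_j\pi_j\sum_b\|S_{j,b}\|^2.$$

Let $j$ be the least scale with $\pi_j2^j\ge2^{12}\beta$, and set $\Gamma=12\cdot2^jB/\pi_j+2AN$. Envelope growth and Proposition 4 give

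$$V_N\le B\Big(12\cdot2^jX_j+\frac t{2^{j+1}}\sum_b\|S_{j,b}\|^2\Big)+2ANX+\sigma^2N^3\le\Gamma X+2^{-13}\|\bar Z_N\|^2+\sigma^2N^3 .$$

Take square roots and then expectations. By Jensen's inequality, (7), and $39\cdot2^{-13/2}<1/2$,

$$W\le\sqrt{36\Gamma RW}+\frac W2+\sigma N^{3/2}\le36\Gamma R+\frac{3W}4+\sigma N^{3/2}.$$

Therefore $W\le144\Gamma R+4\sigma N^{3/2}$. Convexity, Proposition 4 and (7) now give

$$\mathbb E[f(w_N)]-f^*\le\frac{4\,\mathbb EX}{N^2}\le\frac{144RW}{N^2}\le C\Big(\frac{2^jBR^2}{\pi_jN^2}+\frac{AR^2}N+\frac{\sigma R}{\sqrt N}\Big).$$

For the point mass, $2^j/\pi_j\le2^{13}\beta$. For the default weights, minimality of $j$ gives $\pi_j2^j\le2\pi_{j-1}2^{j-1}<2^{13}\beta$. Hence $j=O(\log2\beta)$ and $2^j/\pi_j\le2^{13}\beta/\pi_j^2=O(\beta\log^42\beta)$. ∎

### B.1 Theorem 7: Upper Bound

Comparing the definitions term by term shows that, for $\rho\ge1$,

$$T(\epsilon)\ge N/\rho\quad\Longleftrightarrow\quad\epsilon\le\rho\Lambda(\rho)R^2/N^2.\tag{8}$$

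If $T(\epsilon)=N/\rho<N$, then equality holds on the right.

Fix $\epsilon>\epsilon_N$ and write $T=T(\epsilon)$. We show that the error is at most $C\epsilon$ for a point mass $\pi$ that depends only on the class, $N$ and $\epsilon$. We also show that it is at most $C\log^4(2N)\epsilon$ for the default weights. Letting $\epsilon\downarrow\epsilon_N$ then proves both upper bounds.

*Case $T<1$.* Here $\epsilon$ exceeds one of $LR^2$, $\bar LR^2/\sqrt N$ and $L_{\max}R^2/N$. In the first case, every point of $\mathcal B$ has gap at most $9LR^2/2$. In the second, interpolation gives $M\le9\bar L^2R^2$ on $\mathcal B$. In the third, interpolation and (4) give $M\le2L_{\max}(f-f^*)$. Theorem 6 with $B=0$ handles the last two cases.

*Case $T\ge1$.* Put $\rho=N/T\in[1,N]$, $a_0=T\epsilon^2/R^2$ and $\sigma^2=\rho a_0=N\epsilon^2/R^2$. Since $\epsilon$ is not hard, $\psi(a_0,\epsilon)<\sigma^2$. For $w\in\mathcal B$, let $a=\|\nabla f(w)\|^2$, $\delta=f(w)-f^*$ and $\lambda=\max\{1,a/a_0,\delta/\epsilon\}$. Then

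$$M(w)\le\psi(\lambda a_0,\lambda\epsilon)<\lambda\sigma^2=\max\{\sigma^2,\ \rho a,\ A\delta\},\qquad A=\sigma^2/\epsilon.$$

Note that $AR^2/N=\sigma R/\sqrt N=\epsilon$.

If $T=N$, then $\rho a=a\le M(w)$, so the maximum is not attained by $\rho a$. Theorem 6 then applies with $B=0$.

If $T<N$, then $\rho\Lambda(\rho)R^2/N^2=\epsilon$. Lemma 3 gives envelope growth with $B=8\Lambda(\rho)$ and $\beta=8\rho\le8N$, and Theorem 6 gives the claim. ∎

### B.2 Theorem 7: Lower Bound

We need a hard function whose gradient is small everywhere, both in absolute terms and relative to the optimality gap. This is what allows one construction to serve every $\psi$.

For orthonormal $u_1,\dots,u_K\in\mathbb R^d$ and $1\le l\le K$, define

$$h^l(x)=\max\Big\{0,\ \ 2\|x\|-2\sqrt K,\ \ \max_{j\le l}\Big(1-\frac j{2K}-\langle u_j,x\rangle\Big)\Big\}.$$

Let $\tau=1/(16K)$ and $\gamma=\tau/(2\sqrt K+2)$. Let $\chi(s)=s^2/2$ for $0\le s\le1$ and $\chi(s)=s-1/2$ for $s\ge1$. Set $F^l=\chi\circ h^l_\tau$, where $h^l_\tau$ is the Moreau envelope of $h^l$, and let $F=F^K$.

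**Lemma 14.**

1. $F$ is convex, nonnegative and $20K$-smooth. It vanishes at $\sum_ju_j$ and satisfies $\|\nabla F\|^2\le\min\{4,8F\}$.
2. If $|\langle u_j,x\rangle|\le\gamma\|x\|$ for all $j\ge l$, then $F=F^l$ in a neighborhood of $x$.
3. If $|\langle u_K,x\rangle|\le\gamma\|x\|$, then $F(x)\ge1/32$.

*Proof.* Each $h^l$ is convex, nonnegative and 2-Lipschitz. Its envelope has the same properties, is $16K$-smooth, and satisfies $h^l-2\tau\le h^l_\tau\le h^l$. Its proximal map moves points by at most $2\tau$.

Part 1 follows from these facts and $h^K(\sum_ju_j)=0$, because $\chi$ is convex, $0\le\chi'\le1$, $\chi'$ is 1-Lipschitz, and $(\chi')^2\le2\chi$. In particular, the smoothness constant is at most $16K+4$.

For part 2, it suffices to show that $h^K(p)=h^l(p)$ whenever $\|p-x\|\le3\tau$. The envelopes then agree within distance $\tau$ of $x$. If $\|x\|\ge2\sqrt K+2$, then $2\|p\|-2\sqrt K\ge\|p\|+1$, which dominates every linear piece. Otherwise $|\langle u_j,p\rangle|\le4\tau$ for $j\ge l$. In that case piece $j>l$ exceeds piece $l$ by at most $8\tau-1/(2K)=0$.

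For part 3, the same two cases give $h^K(x)\ge1/2-\tau$. Thus $h^K_\tau(x)\ge1/2-3\tau\ge1/4$. ∎

**The instance.** Let $\epsilon$ be hard. Put $T=T(\epsilon)$, $\rho=N/T\in[1,N]$ and $a_0=T\epsilon^2/R^2$, so that (3) reads $\psi(a_0,\epsilon)\ge\rho a_0$. Choose

$$n=\lfloor\rho\rfloor,\qquad K=\lfloor2N/n\rfloor+1,\qquad r=R/\sqrt{nK},\qquad\alpha=\epsilon/720.$$

Then $n\ge\rho/2$, $2N<nK\le3N$, and $K\le6T$.

Draw $n$ independent, uniformly random orthonormal frames $(u_{i,1},\dots,u_{i,K})$ in $\mathbb R^d$, and let $F_1,\dots,F_n$ be the corresponding functions. For $w=(w^{(1)},\dots,w^{(n)})\in\mathbb R^{nd}$, set

$$f(w,i)=\alpha F_i(w^{(i)}/r),$$

with $i$ uniform on $\{1,\dots,n\}$ and $w_0=0$. The point with components $r\sum_ju_{i,j}$ has norm $R$ and minimizes every loss. Thus interpolation holds and $f^*=0$.

**Smoothness.** Each loss is convex and $H$-smooth, where by (8)

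$$H=\frac{20K\alpha}{r^2}\le\frac{360\,\alpha NT}{R^2}=\frac{\epsilon N^2}{2\rho R^2}\le\frac{\Lambda(\rho)}2\le\Lambda(n).$$

The losses act on separate coordinates. Hence (S1), (S2) and (S3) hold with constants $H/n\le L$, $H/\sqrt n\le\bar L$ and $H\le L_{\max}$.

**Growth.** Let $a=\|\nabla f(w)\|^2$. The gradients of the losses are mutually orthogonal, so $M(w)=na$. By Lemma 14(1),

$$a=\frac{\alpha^2}{n^2r^2}\sum_i\|\nabla F_i(w^{(i)}/r)\|^2\le\frac K{R^2}\min\{4\alpha^2,\ 8\alpha f(w)\}\le a_0\min\{1,\ f(w)/\epsilon\}.$$

If $a=0$, then $M(w)=0$. Otherwise $\lambda=a/a_0$ lies in $(0,1]$ and $f(w)\ge\lambda\epsilon$. Definition 1 then gives

$$\psi(a,f(w))\ge\psi(\lambda a_0,\lambda\epsilon)\ge\lambda\psi(a_0,\epsilon)\ge\rho a\ge M(w).$$

So the instance belongs to $\mathcal P$ for every choice of frames.

**Hardness.** Consider any algorithm that makes $N$ queries $(w,i)$ and receives $f(w,i)$ and $\nabla f(w,i)$. Random sampling is a special case, since the indices can be included in the algorithm's random seed.

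Define a simulated run as follows. For $l\le K$, the $l$th query to loss $i$ reveals $u_{i,l}$ and is answered using $F_i^l$ in place of $F_i$. Later queries to that loss are answered using $F_i$.

In this run, each query and the output depend only on the seed and the vectors revealed earlier. Conditionally on these, each unrevealed $u_{i,j}$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. So, for the current query or output $w$, Chebyshev's inequality gives

$$\Pr\big(|\langle u_{i,j},w^{(i)}\rangle|>\gamma\|w^{(i)}\|\big)\le\frac1{\gamma^2(d-K)}.$$

There are at most $(N+1)nK$ such events. Take $d\ge K+2(N+1)nK/\gamma^2$. Then with probability at least $1/2$ none of them occurs. In that case, Lemma 14(2) and induction show that the real and simulated runs coincide.

At most $N/K<n/2$ losses receive $K$ or more queries. For every other loss, $u_{i,K}$ is still unrevealed at the end, and Lemma 14(3) shows that its value at the output is at least $\alpha/32$. The expected gap is therefore at least

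$$\frac12\cdot\frac12\cdot\frac{\alpha}{32}=\frac{\epsilon}{92160}>10^{-5}\epsilon.$$

Some fixed choice of frames attains this bound. Taking the supremum over hard $\epsilon$ completes the proof of Theorem 7. ∎

### B.3 Specializations: Proofs

The hard accuracies form an interval starting at zero. To see this, let $\epsilon$ be hard and $0<\lambda\le1$. Then $T(\lambda\epsilon)\ge T(\epsilon)$. Replacing $\epsilon$ by $\lambda\epsilon$ therefore multiplies each argument of $\psi$ in (3), and hence its value, by at least $\lambda^2$. It multiplies the right side by exactly $\lambda^2$.

**Proof of Corollary 8.** Fix $c\in(0,L_{\max}R^2]$. For all large $N$ we have $T(c/N)=L_{\max}R^2/c\ge1$. With $a_N=cL_{\max}/N^2$, the accuracy $c/N$ is then hard if and only if

$$\frac{\varphi(a_N)}{\sqrt{a_N}}\ge\frac{c^{3/2}}{R^2\sqrt{L_{\max}}}.$$

If $\varphi(a)=o(\sqrt a)$, this eventually fails for every $c$, so $\epsilon_N=o(1/N)$.

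Conversely, suppose $\limsup_{a\to0}\varphi(a)/\sqrt a>0$. Every small $a$ lies in some interval $[a_N/4,a_N]$, and then $\varphi(a_N)/\sqrt{a_N}\ge\varphi(a)/(2\sqrt a)$. For small enough $c$, the accuracy $c/N$ is thus hard for infinitely many $N$. Theorem 7 transfers both conclusions to $\mathcal E_N$. ∎

**Proof of Corollary 9.** Condition (3) reduces to $T(\epsilon)\ge N/\rho$, so (8) gives the value of $\epsilon_N$. The bound for the default method follows from Lemma 3 and Theorem 6 with $A=\sigma=0$ and $\beta=8\rho$. ∎

**Proof of Corollary 10.** Let $\Phi(\cdot,z)$ be the Moreau envelope of $f(\cdot,z)$ with parameter $\eta$. Its gradient $g=g(w,z)$ is the vector supplied to the method.

Strong growth implies that $w^*$ minimizes almost every loss. Hence $f(w^*,z)\le\Phi(w,z)\le f(w,z)$ and $\|g\|\le\|w-w^*\|/\eta$. It follows that $\Phi=\mathbb E_z\Phi(\cdot,z)$ is convex and differentiable, that $\nabla\Phi=\mathbb E_zg$, and that $\Phi$ attains its minimum value $f^*$ at $w^*$.

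Let $t=2\rho\eta$ and $p=\operatorname{prox}_{tf}(w)$. Convexity of the loss and Young's inequality give

$$
\begin{aligned}
\Phi(w,z)&=f(w-\eta g,z)+\tfrac\eta2\|g\|^2\\
&\ge f(p,z)+\langle\nabla f(p,z),w-p\rangle-\eta\|\nabla f(p,z)\|^2+\tfrac\eta4\|g\|^2 .
\end{aligned}
$$

Take expectations, and use $w-p=t\nabla f(p)$ and strong growth at $p$:

$$\Phi(w)\ge f(p)+\tfrac t2\|\nabla f(p)\|^2+\tfrac\eta4\mathbb E_z\|g\|^2=f_t(w)+\tfrac\eta4\mathbb E_z\|g\|^2 .$$

Since $\Phi\le f$, we have $\Phi_t\le f_t$, and so $\mathbb E_z\|g\|^2\le\frac4\eta(\Phi-\Phi_t)$. Apply Theorem 6 to $\Phi$ with $B=4/\eta$ and $\beta=8\rho$, and then use $f_t\le\Phi$. ∎

## Appendix C. Comparison to Existing Rates: Proofs

**Table 1.** The requirement $T\ge1$ gives the caps $L$ and, under (S3), $L_{\max}/N$. It remains to solve the second inequality in (3).

- For $a+\sigma^2$, it reads $(N-T)\epsilon^2\le\sigma^2$. It holds if $\epsilon\le L/N^2$ or $\epsilon\le\sigma/\sqrt N$. If $\epsilon\ge4L/N^2$, then $T\le N/2$, and it forces $\epsilon\le\sigma\sqrt{2/N}$.
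- For $A\delta$, it reads $\epsilon\le A/N$.
- For $\rho a$, the answer is given by Corollary 9.
- For a minimum of two growth functions, the intervals of hard accuracies are intersected.
- For $a^\theta$, take $\epsilon\ge N^{-2}$. Then $T\epsilon^2$ equals $\epsilon^{3/2}$ in the left column and $\epsilon/N$ in the right column. The inequality becomes $N\epsilon^2\le\epsilon^{3\theta/2}$ or $N\epsilon^2\le(\epsilon/N)^\theta$, which gives the stated exponents. ∎

**Example 11.** The objective is separable, so interpolation holds, and (S3) holds with $L_{\max}=1$. Let $r_i=\|\nabla f^{(i)}(w^{(i)})\|^2$. Then $M=\sum_ip_ir_i$ and $\|\nabla f\|^2=\sum_ip_i^2r_i$, and their ratio is $1/p_i$ when only $r_i$ is nonzero. Smoothness gives $\sum_ir_i/p_i\le9R^2$ on $\mathcal B$. By Hölder's inequality,

$$M\le\Big(\sum_ip_i^2r_i\Big)^{2/3}\Big(\sum_ir_i/p_i\Big)^{1/3}\le(9R^2)^{1/3}\|\nabla f\|^{4/3}.$$

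A hard $\epsilon$ satisfies $N\epsilon^2/R^2\le(9R^2)^{1/3}(\epsilon/N)^{2/3}$. Hence $\epsilon_N\le\sqrt3R^2N^{-5/4}$, and Theorem 7 applies. ∎

**Example 12.** Unbiased rounding of a number $x$ has variance at most $q|x|$. So interpolation holds, and

$$M\le\|\nabla f\|^2+q\|\nabla f\|_1\le\|\nabla f\|^2+q\sqrt d\,\|\nabla f\|.$$

Suppose $\epsilon\ge4LR^2/N^2$ is hard. Then $T\le N/2$, and (3) gives

$$\frac{N\epsilon^2}{2R^2}\le q\sqrt d\,\Big(\frac{\sqrt L\,\epsilon^{3/2}}{R}\Big)^{1/2}.$$

Thus $\epsilon\le(16q^4d^2LR^6/N^4)^{1/5}$, and Theorem 7 applies. ∎
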